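# Patterned random matrices: which laws of level repulsion occur

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which small-spacing laws linear constraints can produce in Gaussian real symmetric matrices with almost surely simple spectrum. At fixed size $n$, the probability of a spacing below $s$ behaves as $s^{1+\beta}\log^m(1/s)$. As $n$ and the constraints vary, the pairs that occur are exactly those with $\beta>-1$ rational and $m$ a non-negative integer, and all of them occur without any symmetry. The largest $\beta$ at size $n$ is given by the Radon–Hurwitz numbers. It exceeds Wigner's value $1$ precisely when $n\equiv0,\pm1\pmod 8$. For connected patterns with a free diagonal, zeros alone always give $\beta=1$, and we compute $m$ from the cut vertices of the pattern. Repeated off-diagonal entries give exactly the rational $\beta\in(0,1]$. Wigner's linear law holds at every fixed size for Hankel matrices, for the parity sectors of symmetric Toeplitz matrices, and for the even sector of odd-dimensional palindromic ones. Finally, every real exponent in $(-1,1]$ occurs in the limit $n\to\infty$, for patterns with no symmetry, at most $2n$ independent entries and a Gaussian eigenvalue density.

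## 1. Introduction

Two conditions are needed to make two levels of a real symmetric matrix cross [1]. The spacing density of the Gaussian orthogonal ensemble therefore vanishes linearly, $P(s)\propto s$. In Dyson's classification [2] the exponent in $P(s)\propto s^\beta$ depends on symmetry alone, and a measured exponent is commonly used to identify the symmetry of a system.

Patterned matrices [3] carry constraints beyond symmetry. Ali and Srivastava [4] solved three such ensembles at size $3\times3$ and simulated them at large size. They found different spacing laws for the same symmetry class and the same number of independent entries. Earlier, Molinari and Sokolov [5] had obtained $P(s)\propto s\log(1/s)$ for $3\times3$ tridiagonal matrices, and larger band matrices were taken up in [6]. The $2\times2$ case is treated in [7], and a sufficient condition for the usual repulsion to survive linear constraints is given in [8]. For Toeplitz and Hankel matrices, repulsion has been observed numerically and explained heuristically [9, 10]. Arbitrary exponents are available from specially distributed non-Gaussian entries [11].

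In this paper we ask which deviations from Wigner's law structure alone can cause. A *pattern* is a symmetric matrix in which each entry is either zero or one of a list of independent standard Gaussian variables. It has a *free diagonal* if each diagonal entry is a variable used nowhere else. It is *connected* if the graph of its non-zero off-diagonal entries is connected. Writing the law as $P(s)\propto s^\beta\log^m(1/s)$, in the integrated sense defined below, the answer is as follows.

| Constraints | Laws that occur |
|---|---|
| Arbitrary linear constraints | all rational $\beta>-1$, all $m\ge0$ |
| Connected patterns with a free diagonal | all rational $\beta\in(0,1]$, all $m\ge0$ |
| The same, with zeros but no repeated variable | $\beta=1$, with $m$ given by (8) |

Section 2 treats arbitrary linear constraints. Section 3 shows that Wigner's law survives in the classical patterned ensembles. Zeros and repeated entries are the subjects of Sections 4 and 5, and Section 6 concerns the limit $n\to\infty$. In Sections 2–5 the size is fixed, and the constants $c,C$ depend on the ensemble. We write $\asymp$ for bounds in both directions up to such constants.

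## 2. Matrices with arbitrary linear constraints

Let $V$ be a $K$-dimensional linear space of real symmetric $n\times n$ matrices, $n\ge2$, containing a matrix with simple spectrum. As in [4], we draw $H\in V$ with weight $\exp(-\operatorname{Tr}H^2)$. We call $V$ *irreducible*, or without symmetry, if its members have no common non-trivial invariant subspace.

For the ordered eigenvalues $\lambda_j$, put
$$F(s)=\frac1{n-1}\sum_{j=1}^{n-1}\Pr(\lambda_{j+1}-\lambda_j\le s).$$
The ensemble has *type* $(\beta,m)$ if $F(s)\sim Cs^{1+\beta}\log^m(1/s)$ as $s\to0$, with $C>0$. Wigner's law is type $(1,0)$, and the $3\times3$ example of [5] is type $(1,1)$.

The Radon–Hurwitz number is $\rho\big((2a+1)2^{4d+c}\big)=8d+2^c$, where $0\le c\le3$. Set
$$\sigma(n)=\begin{cases}\rho(4b),& n=8b-1,\ 8b,\ 8b+1,\\ 2,&\text{otherwise.}\end{cases}$$

**Theorem 1.**

(a) *Every such ensemble has a type $(\beta,m)$, with $\beta>-1$ rational and $m$ a non-negative integer.*

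(b) *Every such pair is the type of an irreducible ensemble of some size. This ensemble can be chosen to be a symmetry sector of a pattern made of circulant blocks.*

(c) *The largest $\beta$ at size $n$ is $\sigma(n)-1$. It is attained by an irreducible ensemble.*

For example, no constraint strengthens Wigner's exponent when $n\le6$, whereas $\beta=3$ occurs at $n=7$.

### 2.1. Spacing distribution

Let $g(H)$ be the smallest spacing of $H$, and let
$$\nu(s)=\operatorname{vol}\{H\in V:\|H\|\le1,\ g(H)\le s\}.$$
The function $g$ is Lipschitz and homogeneous of degree one. The corresponding volume in a ball of radius $R\ge1$ is thus $R^K\nu(s/R)\le R^K\nu(s)$. It follows that
$$F(s)\asymp\nu(s).\tag{1}$$
This holds for every non-degenerate centred Gaussian law on $V$, so the type depends on $V$ only. We may also compute it in any bounded box around the origin, in any linear parametrization of $V$, even a redundant one.

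*Proof of Theorem 1(a).* We use the theorem of Comte, Lion and Rolin [12]: the volume of a member of a bounded semialgebraic family is a polynomial in globally subanalytic functions of the parameters and their logarithms. For one parameter $t\downarrow0$, Puiseux expansion shows that this volume either vanishes identically or is asymptotic to $ct^\alpha\log^m(1/t)$, with $\alpha$ rational and $m\ge0$ an integer.

Let $\psi(t)$ be the analogue of $F(t)$ for $H$ uniform on the sphere $\operatorname{Tr}H^2=1$. The statement just quoted applies to $\psi$, by taking volumes of truncated cones. Degenerate matrices form a null set, so $\alpha>0$. Polar coordinates give
$$F(s)=c\int_0^\infty\psi(s/r)r^{K-1}e^{-r^2}dr=cs^K\int_0^\infty\psi(t)t^{-K-1}e^{-s^2/t^2}dt.\tag{2}$$
If $\alpha<K$, dominated convergence in the first integral gives type $(\alpha-1,m)$. The second integral gives type $(K-1,m+1)$ if $\alpha=K$, and type $(K-1,0)$ in the remaining cases. ∎

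### 2.2. Ensembles with prescribed crossings

To obtain strong repulsion we must create one degeneracy of a chosen shape and exclude all others, since a single ordinary crossing already forces $\beta\le1$.

**Proposition 1.** *Let $p\ne0$ be a real homogeneous polynomial of even degree $d\ge2$ in $K\ge2$ variables. There is an injective linear map $x\mapsto H(x)$ onto an irreducible space of real symmetric matrices such that*
$$g(H(x))\asymp|p(x)|\qquad(|x|=1).$$
*If $p$ has rational coefficients, $H$ can be chosen with integer coefficients.*

*Proof.* We first encode $p$ by paths, as in Valiant's determinantal representations [13]. Join a source $1$ to a sink $L$ by internally disjoint directed paths of length $d$, one for each monomial of $p$. Label the edges of each path by linear forms whose product is that monomial. The weighted adjacency matrix $\Lambda(x)$ is nilpotent, and $(\Lambda^j)_{1L}=p\,\delta_{jd}$.

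Take anticommuting real symmetric involutions $\gamma_1,\dots,\gamma_K$ with integer entries, for instance tensor products of real Pauli matrices. Put $\gamma=\sum x_k\gamma_k$, so that $\gamma^2=I$ when $|x|=1$. On this sphere the matrix $T=I\otimes\gamma-\Lambda\otimes I$ satisfies
$$|\det T|=1,\qquad T^{-1}=\sum_{j\ge0}\Lambda^j\otimes\gamma^{j+1}.$$
Replace the first column of $T$ by $e_L\otimes\gamma e_1$, and call the result $M(x)$. It is linear in $x$, and Cramer's rule gives
$$|\det M|=|p\;e_1^T\gamma^{d+2}e_1|=|p|.$$
The other columns of $M$ are columns of $T$. They are therefore linearly independent, uniformly on the sphere.

Next we separate the levels. Let $D=\operatorname{diag}(1,R,R^2,\dots)$, and let $\mu_1\le\mu_2\le\cdots$ be the singular values of $MD$. Apply the min–max principle to the span of the first $j$ coordinates, and to the span of the coordinates from $j$ onwards. This gives
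$$\mu_j\le CR^{j-1}\quad(j\ge1),\qquad \mu_j\ge cR^{j-1}\quad(j\ge2),$$
with $c,C$ independent of $R$. Fix a large integer $R$. Then $\mu_{j+1}\ge2\mu_j$ and $\mu_2\ge1$ on the whole sphere, and the determinant gives $\mu_1\asymp|p|$. The matrix
$$H_0(x)=\begin{pmatrix}0&MD\\ DM^T&0\end{pmatrix}$$
has eigenvalues $\pm\mu_j$. Its middle spacing is comparable to $|p|$, and all its other spacings are bounded below.

It remains to remove any symmetry. We take $H=B^TH_0B$ with $B$ close to an orthogonal matrix. By Ostrowski's theorem [14, Theorem 4.5.9], each ordered eigenvalue is multiplied by a number between the extreme eigenvalues of $B^TB$. Hence $g(H)\asymp|p|$ still holds.

Choose $A_1=H_0(x)$ with $p(x)\ne0$, and another value $A_2$ of $H_0$ not proportional to $A_1$. The matrix $A_1$ is invertible with simple spectrum. Start from an orthonormal eigenbasis $u_1,\dots,u_n$ of $A_1$. Move $u_1$ slightly so that $A_2u_1$ is not a multiple of $A_1u_1$, and restore orthogonality for the form $A_1$ by the Gram–Schmidt procedure. Now $u_1^TA_2u_j\ne0$ for some $j\ge2$. Small transformations of the planes $(u_j,u_l)$, $l\ge2$, preserving the form $A_1$, make this true for every $j\ge2$.

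Let $B$ have these vectors as columns. Then $B^TA_1B$ is diagonal with distinct entries, while the first row of $B^TA_2B$ has no off-diagonal zero. These two matrices have no common non-trivial invariant subspace. If $p$ is rational, choose $A_1$ rational, apply Gram–Schmidt without normalization to a nearby rational basis, and clear denominators. ∎

*Proof of Theorem 1(b).* Write $1+\beta=a/(2b)$ with positive integers $a,b$. Take variables $y_0,\dots,y_m\in\mathbb R^a$ and one further real variable, and apply Proposition 1 to
$$p=\prod_{r=0}^m|y_r|^{2b}.$$
For $y_r$ uniform in the unit ball, $|y_r|^a$ is uniform on $[0,1]$. For independent uniform variables $U_r$,
$$\Pr(U_0\cdots U_m\le\varepsilon)\asymp\varepsilon\log^m(1/\varepsilon).\tag{3}$$
The set $\{p\le t\}$ on the sphere therefore has measure $\asymp t^{1+\beta}\log^m(1/t)$. For the lower bound, use a neighbourhood of a point where all $y_r$ vanish. For the upper bound, use the cone over the set. Since $1+\beta<K$, the first integral in (2) gives type $(\beta,m)$.

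Finally write $H_{uv}=\sum_kc_{uvk}x_k$ with integers $c_{uvk}$. Replace this entry by a symmetric circulant of a fixed large even order. In it, put $x_k$ on $|c_{uvk}|$ pairs of diagonals $\pm t$, with $t$ even if $c_{uvk}>0$ and odd otherwise. Fill the unused diagonals with zeros. The resulting pattern commutes with the cyclic shift inside the blocks. On the eigenspace $-1$ of this shift it equals $2H$. ∎

### 2.3. The strongest repulsion at a given size

*Proof of Theorem 1(c).* Friedland, Robbin and Sylvester [15] proved that $\sigma=\sigma(n)$ is the largest dimension of a space of real symmetric $n\times n$ matrices whose non-zero members all have simple spectrum.

Let $Z\subset V$ be the semialgebraic cone of degenerate matrices. If its codimension exceeded $\sigma$, a generic subspace of $V$ of dimension $\sigma+1$ would meet it only at zero, contradicting [15]. So $Z$ contains a smooth piece of codimension at most $\sigma$. As $g$ is Lipschitz, $\nu(s)\ge cs^\sigma$, and $\beta\le\sigma-1$.

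On an extremal space of [15] we have $g(H)\asymp\|H\|$, so $\nu(s)\asymp s^\sigma$. This property survives small perturbations of the space. A generic perturbation is irreducible, because $\sigma\ge2$ and a generic pair of symmetric matrices is irreducible. ∎

## 3. Toeplitz, Hankel and palindromic symmetric Toeplitz matrices

A symmetric Toeplitz matrix commutes with reversal of the coordinates, and so splits into an even and an odd sector. It is palindromic (PST) if its first row is a palindrome. The exact solution in [4] shows that the even sector of the $3\times3$ PST ensemble has type $(1,0)$. We show that this holds at all odd sizes. The relevant feature, shared by Toeplitz sectors and Hankel matrices, is that the space is spanned by matrices of rank one.

Call a family of non-zero vectors spanning $\mathbb R^n$ *connected* if it cannot be split into two non-empty parts whose spans intersect trivially.

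**Theorem 2.** *Let $n\ge2$, and let $V$ be spanned by $v_1v_1^T,\dots,v_Kv_K^T$.*

(a) *If the family $(v_k)$ is connected, then $\beta=1$. This holds in particular if $V$ is irreducible and contains the identity.*

(b) *The type is $(1,0)$ for Hankel matrices of size at least two, for every parity sector of dimension at least two of symmetric Toeplitz matrices, and for the even sector of PST matrices of odd size at least three.*

### 3.1. Reduction to two levels

Let $H=A+\sum x_kv_kv_k^T$, where the $v_k$ span $\mathbb R^n$, $x$ ranges over a bounded box $Q$, and $A$ lies in a bounded set of symmetric matrices. Define
$$q_{kl}=v_k^T\operatorname{adj}(H-z)v_l,\qquad h_{kl}=\partial_{x_k}\partial_{x_l}\det(H-z),\qquad\tau_{kl}=q_{kl}/h_{kl}.$$
Each $x_j$ multiplies a matrix of rank one. All minors of $H-z$, and hence the $q_{kl}$, are therefore *multi-affine*: they have degree at most one in each $x_j$.

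The next lemma adapts Minami's two-site argument [16], keeping the effective coupling $\tau_{kl}$ between the sites.

**Lemma 1.** *For small $s$, summing over pairs with $v_k,v_l$ linearly independent,*
$$\operatorname{vol}\{x\in Q:g(H)\le s\}\le Cs\sum_{k<l}\operatorname{vol}\{(x,E)\in Q\times[-C,C]:|\tau_{kl}(x,E+\mathrm is)|\le Cs\}.$$
*The inequality inside the last braces implies $|q_{kl}(x,E)|\le C's$.*

*Proof.* Suppose $g(H)\le s$. For all $E$ in an interval of length $s$, two eigenvalues lie within $s$ of $E$. Let $\Pi$ project onto the plane of their eigenvectors, and put $z=E+\mathrm is$. Then $\operatorname{Im}(H-z)^{-1}\ge\Pi/(2s)$.

The set of planes is compact and the $v_k$ span. So some pair $W=(v_k,v_l)$ has $W^T\Pi W\ge c$. The $2\times2$ matrix $\Gamma=W^T(H-z)^{-1}W$ then satisfies $\operatorname{Im}\Gamma\ge c/s$, whence $\|\Gamma^{-1}\|\le Cs$.

By the resolvent identity, $\Gamma^{-1}=\operatorname{diag}(x_k,x_l)+\Gamma_0^{-1}$, where $\Gamma_0$ does not depend on $x_k,x_l$. Since $\det\Gamma=h_{kl}/\det(H-z)$, its off-diagonal entry is $-\tau_{kl}$. Thus $|\tau_{kl}|\le Cs$, and each of $x_k,x_l$ is confined to an interval of length $Cs$. Integrating and dividing by $s$ gives the bound. The last assertion holds because $h_{kl}$ is bounded and $q_{kl}$ is Lipschitz in $z$. ∎

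We also need to know how often a multi-affine polynomial is small. Let $\|q\|$ be the largest modulus of a coefficient of $q$. Part (b) below is a real counterpart of the theorem of Bath, Mustaţă and Walther [17] that irreducible square-free polynomials have rational singularities. We give a direct proof.

**Lemma 2.** *Let $q\neq0$ be a real multi-affine polynomial.*

(a) *For $0<\theta<1$, we have $\int_Q|q|^{-\theta}\le C\|q\|^{-\theta}$, with $C$ independent of $q$.*

(b) *If $q$ is irreducible, then $\operatorname{vol}\{x\in Q:|q|\le\varepsilon\}\le C\varepsilon$. One constant serves for all multi-affine polynomials with coefficients close to those of $q$.*

*Proof.* We may take $Q=[-1,1]^K$. Write $q=x_1a+b$, where $a,b$ do not involve $x_1$. Part (a) follows by induction from
$$\int_{-1}^1|x_1a+b|^{-\theta}dx_1\le C\max(|a|,|b|)^{-\theta}.$$

For (b) we use the following bound, valid for scalars or vectors $a,b$:
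$$\operatorname{length}\{x_1\in[-1,1]:|x_1a+b|\le\varepsilon\}\le C\varepsilon/(|a|+|b|).\tag{4}$$

*Claim.* Let $\mathbf q\ne0$ be a vector of multi-affine polynomials with no common non-constant factor. Then $\int_Q|\mathbf q|^{-1-\delta}\le C$ for some $\delta>0$, uniformly under small changes of the coefficients.

We use induction on $K$, the case $K=0$ being trivial. Write $\mathbf q=x_1\mathbf a+\mathbf b$. If $\mathbf a=0$, fix $x_1$ and apply the induction hypothesis to $\mathbf b$ and its perturbations.

If $\mathbf a\neq0$, then $\mathbf a\wedge\mathbf b\ne0$. Otherwise unique factorization would give $\mathbf a=\alpha\mathbf w$ and $\mathbf b=\alpha'\mathbf w$ with $\alpha,\alpha',\mathbf w$ polynomial, and $x_1\alpha+\alpha'$ would be a common factor. Now $|\mathbf q|\le\varepsilon$ forces $|\mathbf a\wedge\mathbf b|=|\mathbf a\wedge\mathbf q|\le C\varepsilon$. This set has volume at most $C\varepsilon^c$, by the inequality $\operatorname{vol}\{|P|\le\varepsilon\|P\|\}\le C\varepsilon^{1/d}$ for polynomials of degree at most $d$ on a cube [18].

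The entries of $(\mathbf a,\mathbf b)$ have no common factor, so $(|\mathbf a|+|\mathbf b|)^{-1}$ is bounded in some $L^{1+\delta}$ by induction. By (4) and Hölder's inequality, $\operatorname{vol}\{|\mathbf q|\le\varepsilon\}\le C\varepsilon^{1+c'}$. Every bound used is stable under small changes of the coefficients. This proves the claim.

If $q$ is irreducible, number the variables so that $a\ne0$. Then $a,b$ have no common factor, and (b) follows from (4) and the claim for $(a,b)$. ∎

### 3.2. Spacing distribution

*Proof of Theorem 2(a).* Fix a real $E$ and consider the rational functions $\Gamma_{kl}(x)=v_k^T(H-E)^{-1}v_l$. For large positive $x$ the matrix $H-E$ is positive definite, so $\Gamma_{kk}\not\equiv0$. Moreover $\partial_{x_j}\Gamma_{kl}=-\Gamma_{kj}\Gamma_{jl}$. Hence $\Gamma_{kl}\not\equiv0$ is an equivalence relation on the indices.

Different classes span subspaces that are orthogonal for a positive definite form. By connectedness there is only one class. Thus $q_{kl}(\cdot,E)\ne0$ for every $E$, and its norm is bounded below for bounded $E$. Lemmas 1 and 2(a) give $\nu(s)\le C_\theta s^{1+\theta}$ for every $\theta<1$. Therefore the spectrum is almost surely simple and $\beta\ge1$.

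For the other inequality, let $v_1,\dots,v_n$ be a basis. By connectedness some $v_j$ has at least two non-zero coordinates in this basis, say the first two. The matrix $\sum_{k=3}^nv_kv_k^T$ has a two-dimensional kernel. On this kernel the forms $v_1v_1^T,v_2v_2^T,v_jv_j^T$ span all quadratic forms. So $V$ meets transversally, at this matrix, the codimension-two manifold on which the two lowest eigenvalues coincide. This gives
$$\nu(s)\ge cs^2.\tag{5}$$

Suppose finally that $I\in V$ and that the family splits, with spans $W_1\oplus W_2=\mathbb R^n$. Then $I=B_1+B_2$, with $B_i$ symmetric and of range in $W_i$. The $B_i$ are the projections of the direct sum. Thus $W_1\perp W_2$, and $V$ is reducible. ∎

*Proof of Theorem 2(b).* Suppose first that $K\ge n+2$ and that any $n$ of the $v_k$ are independent. The family is then connected, so (5) holds. By the Cauchy–Binet formula, the part of $q_{kl}(x,E)$ of top degree in $x$ is
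$$\sum_J\det(v_k,v_J)\det(v_l,v_J)\prod_{j\in J}x_j.$$
Here $J$ runs over the $(n-1)$-subsets of the $K-2\ge n$ remaining indices, and no coefficient vanishes.

The factors of this polynomial are homogeneous and involve disjoint sets of variables. If $S$ is the set of variables of one factor, $|J\cap S|$ must be the same for all $J$. This forces $S$ to be empty or everything. Hence the top part is irreducible, and so is $q_{kl}(\cdot,E)$ for every $E$. Lemmas 1 and 2(b), with compactness in $E$, give $\nu(s)\le Cs^2$.

Hankel matrices are obtained from $v=(1,t,\dots,t^{n-1})^T$ with $2n$ distinct values of $t$. Symmetric Toeplitz matrices of size $N$ are spanned by $\big(\cos((a-b)\theta)\big)_{a,b}$ with $2N$ distinct $\theta\in(0,\pi)$. Their two sectors correspond to the vectors $(\cos j\theta)_j$ and $(\sin j\theta)_j$, where $j=-\frac{N-1}2,\dots,\frac{N-1}2$. Up to a common non-zero factor, the independent coordinates of each vector are polynomials in $\cos\theta$ of degrees $0,\dots,n-1$. In all these cases any $n$ vectors are independent, by the Vandermonde determinant.

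For the even PST sector, $n=(N+1)/2$. The vectors are $(\cos j\theta_k)_j$ with $\theta_k=2\pi k/(N-1)$ and $0\le k<n$. Their Gram matrix is $\Delta+\epsilon\epsilon^T$, where $\Delta$ is positive diagonal and $\epsilon_k=(-1)^k$. Its inverse is $\Delta^{-1}-ww^T$, with every $w_k\ne0$. So $\Gamma$ is a principal block of $\big(\operatorname{diag}(x_j-z/\Delta_j)+zww^T\big)^{-1}$, and a Schur complement gives
$$|\tau_{kl}|=|w_kw_l|\,\Big|\frac1z+\sum_{j\ne k,l}\frac{w_j^2}{x_j-z/\Delta_j}\Big|^{-1}.$$
Hence $|\tau_{kl}|\le Cs$ forces $|E|\le C's$ or $|x_j-E/\Delta_j|\le C's$ for some $j$. Lemma 1 gives $\nu(s)\le Cs^2$. Setting two of the $x_j$ to zero produces a double eigenvalue, so (5) holds as well. ∎

## 4. Matrices with additional zeros

Let $G$ be a connected graph on $n\ge2$ vertices. Put distinct variables on the diagonal and on the edges of $G$, and zeros elsewhere. The simplest case with a zero is that of [5],
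$$H=\begin{pmatrix}a&y_1&0\\y_1&b&y_2\\0&y_2&c\end{pmatrix}.\tag{6}$$
The two outer sites are coupled through
$$\tau_{13}=\frac{y_1y_2}{b-z}.\tag{7}$$
Either factor in the numerator can be small, and this produces the logarithm. In general we must count such factors.

Let $c(v)$ be the number of components of $G-v$. Let $S_{kl}$ be the set of vertices, other than $k$ and $l$, whose removal separates $k$ from $l$.

**Theorem 3.** *For every connected graph $G$ with $n\ge2$ vertices, this ensemble has type $(1,m(G))$, where*
$$m(G)=\max_{k\ne l}\ \sum_{v\in S_{kl}}\min\{c(v)-1,\,2\}.\tag{8}$$
*In particular, it obeys Wigner's linear law if and only if $G$ has no cut vertex.*

A path has $m=n-2$, which is the tridiagonal case considered in [5, 6]. A star with at least three leaves has $m=2$. A cycle, or a band with at least five diagonals, has $m=0$.

### 4.1. Two-sided bounds for a free diagonal

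For any pattern with a free diagonal, take $v_k=e_k$ in Lemma 1. Absorb $E$ into the diagonal and integrate over the off-diagonal entries. Now $q_{kl}(H)=\operatorname{adj}(H)_{kl}$, and $h_{kl}(H)$ is the principal minor with $k,l$ removed. For a bounded box $\Omega\subset V$ we obtain
$$\nu(s)\le Cs\sum_{k<l}\operatorname{vol}\{H\in\Omega:|\tau_{kl}(H-\mathrm is)|\le Cs\}.\tag{9}$$

Conversely, let $\Omega'$ be a bounded open set in the variables other than $H_{kk},H_{ll}$, on which $|h_{kl}|\ge c$. Then
$$\nu(Cs)\ge cs\operatorname{vol}\{\Omega':|q_{kl}|\le s\}.\tag{10}$$
To see this, suppose $|q_{kl}|\le s$, and choose $H_{kk},H_{ll}$ in suitable intervals of length $s$. The Schur complement of $H$ on $\{k,l\}$ then has norm $O(s)$. So $|H\xi|\le Cs|\xi|$ on a two-dimensional space, and two eigenvalues lie in $[-Cs,Cs]$. These matrices fill a volume of at least $cs^2\operatorname{vol}\{|q_{kl}|\le s\}$. They meet each line $H+\mathbb RI$ in length $O(s)$, and $g$ is constant on such a line. This proves (10).

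We also use the expansion of a cofactor over the self-avoiding paths $P$ from $k$ to $l$,
$$q_{kl}=\sum_P(-1)^{|P|}\Big(\prod_{e\in P}H_e\Big)\det H_{G-P}.\tag{11}$$
Here $|P|$ is the number of edges of $P$, and $H_{G-P}$ is the principal submatrix on the vertices outside $P$.

### 4.2. Spacing distribution

*Proof of Theorem 3.* Fix $k\neq l$. List $S_{kl}$ in order as $c_1,\dots,c_r$, and put $c_0=k$, $c_{r+1}=l$. Each component of $G-\{c_0,\dots,c_{r+1}\}$ is adjacent either to one $c_a$ or to two consecutive ones. In the first case we call it a *branch* at $c_a$.

For $0\le a\le r$, let $G_a$ be the graph induced on $c_a,c_{a+1}$ and the components adjacent to both. No vertex of $G_a$ separates its two ends. Let $q_a$ be the cofactor (11) of $G_a$ between these ends. Cutting each path at the $c_a$ gives
$$q_{kl}=\prod_{a=0}^rq_a\prod_{\text{branches }B}\det H_B.\tag{12}$$
The factors involve disjoint sets of entries. Let $J$ be the set of $a\in\{1,\dots,r\}$ at which there is a branch, that is, for which $c(c_a)\ge3$. The sum in (8) equals $r+|J|$.

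*The factors are irreducible.* Give $H_{uv}$ the multidegree $e_u+e_v$. Then $q_a$ is homogeneous, of degree one at each end and two at every other vertex of $G_a$. Its factors are homogeneous too.

Some path between the ends avoids any given inner vertex $v$, so $H_{vv}$ occurs in $q_a$. In a factorization, the factor containing $H_{vv}$ carries the whole degree at $v$. The degree at each end also belongs to a single factor. A non-trivial factorization therefore partitions the vertices of $G_a$ so that no edge between different parts occurs in $q_a$.

However, every edge of $G_a$ occurs. The two ends lie in a common block, and each edge of that block lies on a path between them. An edge $uv$ outside the block has at most one endpoint in it, and this endpoint is not an end. Some path then avoids both $u$ and $v$, and $H_{uv}^2$ occurs in (11). Different paths cannot cancel, because a monomial determines its path. As $G_a$ is connected, $q_a$ is irreducible. The same argument applies to $\det H_B$.

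*Upper bound.* These polynomials become multi-affine in the basis $e_ve_v^T$, $(e_u+e_v)(e_u+e_v)^T$ of $V$. Put $d_a=\min|\det H_B|$, the minimum being over the branches at $c_a$. By Lemma 2(b), each of the $r+1+|J|$ functions $|q_a|$ and $d_a$, the latter for $a\in J$, is at most $\varepsilon$ on a set of volume $O(\varepsilon)$.

Evaluate these functions at $H-\mathrm is$, and eliminate the branches from the determinant $h_{kl}$. This produces the factor $\prod_B\det H_B$ and changes the diagonal entry at $c_a$, $a\in J$, by $O(1/d_a)$. Consequently
$$|h_{kl}|\le C\prod_B|\det H_B|\prod_{a\in J}d_a^{-1},\qquad|\tau_{kl}|\ge c\prod_{a=0}^r|q_a|\prod_{a\in J}d_a.$$
The last product is Lipschitz in the matrix. If it is $O(s)$ at $H-\mathrm is$, it is also $O(s)$ at $H$. Its factors are independent on the box $\Omega$, and each stochastically dominates a multiple of a uniform variable. By (3) and (9),
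$$\nu(s)\le Cs^2\log^{m(G)}(1/s).$$

*Lower bound.* Take a maximizing pair $k,l$, and choose a base point as follows.

- In each $G_a$ select a path between the ends. Give its first edge the value $0$ and its other edges a small value $\delta>0$.
- For each $a\in J$ select a neighbour $u_a$ of $c_a$ in a branch $B_a$. Put $H_{u_au_a}=0$ and $H_{c_au_a}=1$.
- Set the remaining diagonal entries to $1$ and the remaining off-diagonal entries to $0$.

At this point $|h_{kl}|=1+O(\delta)$. Each $q_a$ vanishes, with non-zero derivative in the first edge of its path. Each $\det H_{B_a}$ vanishes, with non-zero derivative in $H_{u_au_a}$. These $m(G)+1$ functions involve disjoint variables, so they form part of a local coordinate system. By (12), $|q_{kl}|$ is at most a constant times the modulus of their product. Now (3) and (10) give the matching lower bound. ∎

## 5. Matrices with repeated off-diagonal entries

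Impose the further constraint $y_1=y_2$ in (6). The coupling (7) then vanishes to second order, and the proof below gives $\beta=1/2$. So a fractional exponent appears already for $3\times3$ matrices.

**Theorem 4.** *The types of connected patterns with a free diagonal, over all sizes $n\ge2$, are exactly the pairs $(\beta,m)$ with $\beta\in(0,1]$ rational and $m$ a non-negative integer.*

*Proof.* Let $P$ be a shortest path from $k$ to $l$. By (11), the coefficient of $\prod_{v\notin P}H_{vv}$ in $q_{kl}$ is $\pm\prod_{e\in P}H_e$. So $q_{kl}\ne0$, whichever edges share a variable. By (9), the last assertion of Lemma 1 and [18], we get $\beta>0$.

Next let $kl$ be an edge. Near the identity matrix, $h_{kl}$ is close to $1$, and $q_{kl}=-H_{kl}$ up to terms of second order. So (10) gives $\beta\le1$. Rationality follows from Theorem 1(a).

The types $(1,m)$ are realized by paths, by Theorem 3. Now let $\beta=a/b<1$ with positive integers $a,b$. Take a block tridiagonal pattern with $(m+1)b+1$ diagonal blocks $X_t$. These are symmetric $a\times a$ matrices filled with distinct variables. Divide the $(m+1)b$ links between them into $m+1$ groups of $b$. Every link in group $r$ carries the block $\operatorname{diag}(y_r)$, where $y_r$ is a vector of $a$ new variables. Put
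$$\pi(y)=\prod_{r=0}^m|y_r|^b.$$
By (3), the set $\{\pi\le s\}$ has volume $\asymp s^\beta\log^m(1/s)$ in any bounded neighbourhood of zero.

Take $k$ in the first block and $l$ in the last. Every path from $k$ to $l$ crosses every link, so $|q_{kl}|\le C\pi(y)$. Applying (10) near the identity gives $\nu(Cs)\ge cs^{1+\beta}\log^m(1/s)$.

For the upper bound, let $k,l$ lie in blocks $t\le t'$, and let $Y_t,\dots,Y_{t'-1}$ be the links between them. Fix $y$ and regard $q_{kl}$ as a polynomial in the entries of the diagonal blocks. Expanding $H^{-1}$ in the links shows that its part of top degree is
$$\pm\Big(\prod_u\det X_u\Big)\big(X_t^{-1}Y_tX_{t+1}^{-1}\cdots Y_{t'-1}X_{t'}^{-1}\big)_{kl}.$$
This is not identically zero when all the links are non-zero. Indeed, the second factor is multilinear in the symmetric matrices $X_u^{-1}$, and a symmetric matrix can send any non-zero vector to any prescribed vector. By homogeneity in each link and compactness, $\|q_{kl}\|\ge c\,\pi(y)$ for bounded $y$.

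The polynomial is multi-affine in a rank-one basis for the diagonal blocks. Choose $\theta\in(\beta,1)$. By (9) and Lemma 2(a),
$$\nu(s)\le Cs\int_{|y|\le C}\min\{1,(s/\pi(y))^\theta\}\,dy\le Cs^{1+\beta}\log^m(1/s).\qquad∎$$

## 6. Bordered circulant matrices of large dimension

We now let $n\to\infty$ before $s\to0$. For arbitrary linear constraints there is little to ask: replacing $M$ by $\gamma$ in $H_0$ gives the spectrum $\pm|x|D_{jj}$, which can be prescribed at will. We therefore consider dense patterns with boundedly many repetitions in each row, as is usual in [3].

**Theorem 5.** *For every real $\beta\in(-1,1]$ there is a sequence of irreducible patterns, of sizes $n\to\infty$, with the following properties.*

1. *There are at most $2n$ variables, none occurs more than twice in a row, and at least half of the entries are non-zero.*
2. *The rescaled eigenvalue density converges to the Gaussian.*
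3. *The ensemble-averaged distribution of unfolded consecutive spacings converges weakly. Its limit $F_\infty$ satisfies, for every $\varepsilon>0$ and small $s$,*
$$cs^{1+\beta}\le F_\infty(s)\le C_\varepsilon s^{1+\beta-\varepsilon}.$$

The construction adds one row to a circulant. It leads to a secular equation of Šeba type [19], whose statistics for other choices of weights are analysed in [20]. The additional observation is that tying the entries of that row in pairs is enough to tune the exponent continuously.

### 6.1. The pattern and its limit

If $\beta>0$, put $\ell=1$ and $\alpha=\beta/2$. If $\beta\le0$, put $\ell=2$ and $\alpha=1+\beta$. Let $R=2^{1/\alpha}$ and $p_r=(R-1)R^{-r}$ for $r\ge1$, so that $\sum p_r=1$.

Let $N=4^d$, and index rows by $u=(u',u'')\in\mathbb F_2^d\times\mathbb F_2^d$. Let $X_{uv}=x_{u+v}$ be the circulant on this group. For every $u''\ne0$ choose a direction $r(u'')\le d$, in such a way that the proportion of each value $r$ tends to $p_r$. Define a vector $b$ by giving the same new variable to $(u',u'')$ and $(u'+e_{r(u'')},u'')$. The entries with $u''=0$ receive distinct variables. Our pattern is
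$$H=\begin{pmatrix}x_*&b^T\\b&X\end{pmatrix}\quad(\ell=1),\qquad H=\begin{pmatrix}x_*&b^T&\tilde b^T\\b&X&0\\\tilde b&0&X\end{pmatrix}\quad(\ell=2),$$
where $\tilde b$ is an independent copy of $b$. Property 1 is immediate.

A matrix commuting with the whole pattern has the first basis vector as an eigenvector, because of $x_*$. The unpaired border variables show that the basis vectors with $u''=0$ belong to the same eigenspace. The translations contained in $X$ extend this to all basis vectors. So the pattern is irreducible.

The eigenvectors of $X$ are the characters $\chi$. Its eigenvalues are $\sqrt N\xi_\chi$, with independent standard Gaussian $\xi_\chi$. Property 2 follows by interlacing. Let $\varphi,\Phi$ be the standard Gaussian density and distribution function. The unfolded levels are $n\Phi(\lambda_j/\sqrt N)$.

Put $\hat b_\chi=N^{-1/2}\sum_u\chi(u)b_u$, and let $w_\chi$ be the sum of $\hat b_\chi^2$ over the $\ell$ borders. The rescaled eigenvalues $z=\lambda/\sqrt N$ are the solutions of
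$$z-\frac{x_*}{\sqrt N}+\frac1N\sum_\chi\frac{w_\chi}{\xi_\chi-z}=0,\tag{13}$$
together with the $\xi_\chi$ themselves when $\ell=2$.

The variance of $\hat b_\chi$ is $2\sum_rp_r\mathbf 1\{\chi(e_r)=1\}+o(1)$, and the covariance matrix of $\hat b$ has norm at most $2$. By the Gaussian Poincaré inequality, the empirical law of the $w_\chi$ and its first two moments converge in probability to those of
$$w=S\,(g_1^2+\dots+g_\ell^2),\qquad S=2\sum_rp_r\eta_r.$$
Here the $g_i$ are standard Gaussian, the $\eta_r$ are fair $\{0,1\}$-valued variables, and all are independent. If $\eta_1=\dots=\eta_j=0$ then $S\le2R^{-j}$, and otherwise $S\ge2p_j$. Hence $\Pr(S\le\varepsilon)\asymp\varepsilon^\alpha$. Since $\alpha\le\ell/2$,
$$\Pr(w\le\varepsilon)\ge c\varepsilon^\alpha,\qquad\mathbb E\,w^{-\theta}<\infty\quad(0<\theta<\alpha).\tag{14}$$

Choose one character uniformly, condition on its eigenvalue $\xi=E$, and use the variable $t=N\varphi(E)(z-E)$. The other poles $t_\chi$ converge to a unit Poisson process $(t_j)$, with independent marks $w_j$ distributed as $w$.

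The distant poles contribute a constant. Given the weights, the mean of $\sum_{|t_\chi|>T}w_\chi/t_\chi$ tends to $\ell\varphi(E)^{-1}\,\mathrm{p.v.}\!\int\varphi(y)(y-E)^{-1}dy$. Its variance is $O(1/T)$, and so is the mean of $\sum_{|t_\chi|>T}w_\chi/t_\chi^2$, which controls the dependence on $t$. Letting $N\to\infty$ and then $T\to\infty$, equation (13) converges in law, locally uniformly away from the poles, to
$$f(t)=\frac{w_0}t,\qquad f(t)=\kappa(E)+\lim_{T\to\infty}\sum_{|t_j|\le T}\frac{w_j}{t_j-t}.\tag{15}$$
Here $w_0$ is an independent copy of $w$, and $|\kappa(E)|\le C(1+|E|)/\varphi(E)$.

The random function $f$ is stationary and increases between its poles. Let $t_-<0<t_+$ be the roots of (15) next to zero. By monotonicity, the corresponding roots of (13) converge to them. Thus $F_\infty$ exists. With $E$ standard Gaussian, it is the law of $t_+-t_-$ when $\ell=1$. When $\ell=2$ it is the equal mixture of the laws of $2t_+$ and $2|t_-|$.

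### 6.2. Spacing distribution

Put $Y=\sum w_j/t_j^2$ and
$$Z=\sum_{|t_j|\le1}\frac{w_j}{|t_j|}+\Big|\kappa(E)+\lim_{T\to\infty}\sum_{1<|t_j|\le T}\frac{w_j}{t_j}\Big|+\sum_{|t_j|>1}\frac{w_j}{t_j^2}.$$
For $0<\theta<1$, both $\mathbb EZ^\theta$ and $\mathbb EY^{\theta/2}$ are finite, including the average over $E$. For $|t_j|\le1$ this follows from subadditivity of the power, and for the other points from the first two moments. Also,
$$\text{if }|t_j-t|\ge|t_j|/2\text{ for all }j,\text{ then }f'(t)\le4Y,\text{ and }|f(t)|\le2Z\text{ provided }|t|\le\tfrac12.\tag{16}$$

**The case $\ell=2$.** Suppose $t_+\le s$. Either a pole lies in $[-2s,2s]$, which has probability at most $4s$, or $w_0\le2sZ$ by (15) and (16). So (14) gives $\Pr(t_+\le s)\le C_\theta s^\theta$ for $\theta<\alpha$. The same holds for $|t_-|$.

Conversely, for some $\delta>0$ there is a positive probability that $f$ has no pole in $[0,\delta]$ and exceeds $\delta$ there. On this event, $w_0\le\delta s$ implies $t_+\le s$ for $s\le\delta$. Hence $\Pr(t_+\le s)\ge cs^\alpha$. As $\alpha=1+\beta$, property 3 follows.

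**The case $\ell=1$, lower bound.** The zeros of $f$ form a stationary process of intensity one. For a small fixed $\delta$, at least half of this intensity comes from zeros within distance $\delta$ of which there is no pole and $f'\ge\delta$. Such zeros are $\delta$-separated. For $s<\delta$, one of them therefore lies in $[-s/4,s/4]$ with probability at least $s/4$.

If in addition $w_0\le\delta s^2/8$, then (15) gives $|t_\pm|\le s/2$. By (14), $F_\infty(s)\ge cs\cdot s^{2\alpha}=cs^{1+\beta}$.

**The case $\ell=1$, upper bound.** Fix $0<\theta<\beta$. We first bound the intensity of steep zeros of $f$. Given a zero, move the origin to its nearest pole, of weight $w$, and form $Y,Z$ from the other poles. If the zero is at distance $u\le\frac12$, then $w/u\le2Z$ by (16). At any distance, its slope is therefore at most
$$w/u^2+4Y\le4Z^2/w+4w+4Y.$$
A pole is nearest to at most two zeros. Seen from a pole, the other poles again form a Poisson process, independent of $w$. By (14) and Markov's inequality,
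$$\text{the zeros of slope at least }L\text{ have intensity at most }CL^{-\theta/2}.\tag{17}$$

Now suppose $t_+-t_-\le s$, and count the poles of $f$ in $[-2s,2s]$.

*No pole.* Then $f'$ varies by a factor of at most $9$ on $[-s,s]$. By (15), $f$ changes sign on $[t_-,t_+]$, with average slope $w_0/(t_+|t_-|)\ge4w_0/s^2$. So $[-s,s]$ contains a zero of slope at least $4w_0/(9s^2)$. By (17) and (14), this has probability at most $Cs\,\mathbb E(s^2/w_0)^{\theta/2}\le Cs^{1+\theta}$.

*One pole $t_1$.* Say $t_1>0$, the other case being symmetric. Form $Z$ without this pole. Evaluating (15) at $t_-$ gives
$$\frac{w_0}{|t_-|}+\frac{w_1}{t_1-t_-}\le2Z,$$
so $\sqrt{w_0w_1}\le3sZ$. Integrating over $t_1$ bounds the probability by $4s\,\mathbb E(3sZ/\sqrt{w_0w_1})^\theta\le Cs^{1+\theta}$.

*Two or more poles.* This has probability $O(s^2)$.

Thus $F_\infty(s)\le C_\theta s^{1+\theta}$ for every $\theta<\beta$, which completes the proof of Theorem 5. ∎

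## 7. Summary and discussion

We have classified the small-spacing laws of Gaussian real symmetric matrices under linear constraints. Absence of symmetry does not restrict the list: every rational exponent above $-1$ occurs, with every non-negative integer power of the logarithm. The size does restrict it, since repulsion stronger than Wigner's requires $n\equiv0,\pm1\pmod8$.

The counting rule of von Neumann and Wigner gives the correct exponent for irreducible ensembles that contain the identity and are spanned by rank-one matrices. In a connected pattern with a free diagonal, zeros add only logarithms, which are counted by cut vertices. Repeating a variable can change the exponent itself. Theorem 5 shows that non-integer exponents occur also in the limit of large dimension, all with the same Gaussian density.

Our constants at fixed size are not uniform in $n$, so Theorem 2 does not determine the limiting statistics proposed in [9, 10]. We also do not know whether a limiting exponent above $1$ is possible for the full spectrum of a dense irreducible pattern with boundedly many repetitions in each row.
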